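# Asymptotically optimal Vapnik–Chervonenkis bounds for learnable rules, with and without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest generalization error among the functions that reproduce $m$ independent examples of a learnable rule, in a countable class of VC dimension $d<m$. The probability that this error reaches $\epsilon$ is at most $\sqrt{1+12m\epsilon}\,\binom md(1-\epsilon)^{m-d}$, which is essentially the bound known for compression schemes of size $d$. Classes built from Reed–Solomon codes show that this is asymptotically the best possible. If $d\to\infty$ at fixed $\alpha=m/d$, and then $\alpha\to\infty$, the optimal accuracy threshold is $(\ln\alpha+1+o(1))/\alpha$. We also answer a question of Parrondo and Van den Broeck: when the problem is symmetric with respect to the choice of the target, the threshold is at most $17/\alpha$. The constant 17 cannot be lowered below 2.

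## 1. Introduction

The Vapnik–Chervonenkis (VC) theorem [1, 2] guarantees that every function which fits a large training set will generalize. If the number of examples is $\alpha$ times the VC dimension, the guaranteed error is of order $\ln\alpha/\alpha$. The solvable models of statistical mechanics typically give $1/\alpha$ [3], as do Bayesian learning [4] and certain specially designed algorithms [5]. The VC theorem has the advantage that it holds however the function has been selected.

Parrondo and Van den Broeck [6] sharpened the theorem and expressed it as an accuracy threshold in the thermodynamic limit. Their work leaves two problems. The first is to find the best threshold that follows from the VC dimension alone. Their bound, like the $\epsilon$-net theorem of Komlós, Pach and Woeginger [7], behaves as $(\ln\alpha+\ln\ln\alpha+O(1))/\alpha$. Examples of the coupon collector type [8, 9] give $(\ln\alpha-\ln\ln\alpha+O(1))/\alpha$. The gap is thus larger than the entire learning curve of a typical model. The second problem is posed explicitly in section 5 of [6]. In the perceptron models all targets are equivalent under a symmetry. Is such a symmetry always enough to remove the logarithm?

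We solve the first problem up to an error $o(1/\alpha)$, and we answer the second in the affirmative. In section 2 we show that the sample compression bound holds, up to a square-root factor, for the whole version space of any VC class. Section 3 contains the main result, a construction which attains this bound for large $\alpha$. Section 4 deals with symmetric classes, and section 5 discusses what remains open. The proofs are in appendices A, B and C. We consider only learnable rules, and we take the class to be countable in order to avoid questions of measurability.

## 2. The VC theorem for a learnable rule

Let $\Im$ be a countable class of measurable functions $f:\Omega\to\{+1,-1\}$, and let $\bar f\in\Im$ be the target. Questions are drawn independently from a distribution $P$ on $\Omega$, and $e_f=P(f\neq\bar f)$ is the error probability of $f$. The version space $\Im_m^*$ consists of the functions that agree with $\bar f$ on the first $m$ questions. We study the error of its worst member,

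$$e_m^*=\sup_{f\in\Im_m^*}e_f. \tag{1}$$

A set of questions is shattered if $\Im$ realizes all its classifications. The VC dimension is at most $d$ if no set of $d+1$ questions is shattered. We always take $d\geqslant1$. The best possible VC bound is

$$\Pi(m,d,\epsilon)=\sup\,\mathrm{Prob}[e_m^*\geqslant\epsilon], \tag{2}$$

where the supremum is over all classes of dimension at most $d$, all targets in the class and all distributions.

By the *thermodynamic limit* we mean $d\to\infty$ with $m/d\to\alpha$. The optimal accuracy threshold $\epsilon_{\rm opt}(\alpha)$ is the infimum of the $\epsilon$ for which $\Pi$ tends to zero in this limit. Equation (19) of [6] gives

$$\epsilon_{\rm opt}(\alpha)\leqslant\inf_{x>1}\frac{\ln x+1}{x\ln(1+\alpha/x)}=\frac{\ln\alpha+\ln\ln\alpha+O(1)}{\alpha}. \tag{3}$$

In appendix A we prove the following.

**Theorem 1.** *Let $\Im$ have VC dimension at most $d<m$. For every integer $j\geqslant0$,*

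$$\langle (e_m^*)^j\rangle\leqslant\binom md\Big/\binom{m-d+j}{j}, \tag{4}$$

*where the brackets denote the average over the sample. Consequently, for $0<\epsilon<1$,*

$$\Pi(m,d,\epsilon)\leqslant\sqrt{1+12m\epsilon}\;\binom md(1-\epsilon)^{m-d}. \tag{5}$$

Without the square root, (5) is the bound of Littlestone and Warmuth [10, 11] for a consistent function that can be reconstructed from $d$ of the examples. Theorem 1 needs no reconstruction scheme, and it covers all consistent functions at once.

The proof counts the ways of leaving out $j$ examples so that all of them are then misclassified, and applies the Frankl–Pach inequality [12]. For $j=1$ this is the leave-one-out argument [8]. Related counts for larger $j$ have been used for convex programs [13] and for support vector machines [14]. The Poisson version that we also need is close to the double counting of Park and Pham [15], which Balogh *et al* [16] adapted to VC classes.

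In the thermodynamic limit with $\alpha>1$, the right-hand side of (5) is $\exp[d\,\sigma(\alpha,\epsilon)+o(d)]$, where

$$\sigma(\alpha,\epsilon)=\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)+(\alpha-1)\ln(1-\epsilon). \tag{6}$$

Solving $\sigma=0$ and using $\mathrm e^{-y}\geqslant1-y$, we obtain for every $\alpha>1$

$$\epsilon_{\rm opt}(\alpha)\leqslant1-\Big(1-\frac1\alpha\Big)\alpha^{-1/(\alpha-1)}\leqslant\frac{\ln\alpha+1}{\alpha}. \tag{7}$$

## 3. A converse of the VC theorem

The standard example with a logarithm is the class of functions that err on at most $d$ out of $d/\epsilon$ equally likely questions. About $(d/\epsilon)\mathrm e^{-\alpha\epsilon}$ questions remain unseen. An error $\epsilon$ therefore survives until $\alpha\epsilon=\ln(1/\epsilon)$, which gives $\alpha\epsilon=\ln\alpha-\ln\ln\alpha+o(1)$. This falls short of (7), but other classes close the gap.

**Theorem 2.** *Let $\alpha$ exceed a sufficiently large absolute constant, and put $\eta(\alpha)=12\ln\ln\alpha/\ln\alpha$. In the thermodynamic limit,*

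$$\Pi(m,d,\epsilon)\to1\qquad\text{if}\quad\alpha\epsilon\leqslant\ln\alpha+1-\eta(\alpha). \tag{8}$$

*Moreover, for every $0<\epsilon<1$,*

$$\min\{0,\sigma(\alpha,\epsilon)\}-\eta(\alpha)\leqslant\liminf\frac{\ln\Pi}{d}\leqslant\limsup\frac{\ln\Pi}{d}\leqslant\min\{0,\sigma(\alpha,\epsilon)\}. \tag{9}$$

Thus (6) is the optimal exponent, up to an additive error that vanishes as $\alpha\to\infty$, uniformly in $\epsilon$. In particular,

$$\epsilon_{\rm opt}(\alpha)=\frac1\alpha\left[\ln\alpha+1+O\Big(\frac{\ln\ln\alpha}{\ln\alpha}\Big)\right]. \tag{10}$$

Equivalently, let $d\to\infty$ and then $\epsilon\to0$. The number of examples that is necessary and sufficient, in the worst case, to bring the whole version space below error $\epsilon$ is

$$m=\frac d\epsilon\left(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+1+o(1)\right). \tag{11}$$

This is also the size at which a random sample is guaranteed to be an $\epsilon$-net with high probability. The sufficient size in [7] has $2\ln\ln(1/\epsilon)$ as its second term.

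The construction also works at fixed dimension. There it shows that the prefactor $\binom md$ is correct up to a power of $d$.

**Theorem 3.** *Fix $d\geqslant1$ and a real number $y$, and define $\epsilon$ by $m\epsilon=\ln\binom md+y$. Then, with an absolute constant $C$,*

$$\frac1{1+Cd^{12}\mathrm e^{y}}\leqslant\liminf_{m\to\infty}\Pi(m,d,\epsilon)\leqslant\limsup_{m\to\infty}\Pi(m,d,\epsilon)\leqslant\mathrm e^{-y}. \tag{12}$$

Both theorems are proved in appendix B. The idea is as follows. To attain a compression bound, a large fraction of the sets of $d$ examples should each determine a different function. Unions of initial segments of $d$ rays have this property, since each segment can be extended until it meets an example. However, a long enough empty union occurs only in rare samples.

We therefore place a copy of this class on the graph of each polynomial of degree less than $d$ over a field with $q$ elements, that is, on each word of a Reed–Solomon code [17]. The question space becomes $q$ times larger, and the rare event gets $q^d$ almost independent chances. This matches the growth of $\binom md$ when $m$ is multiplied by $q$. Crucially, the dimensions of the two ingredients do not add: the combined class still has VC dimension at most $d$.

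## 4. A VC theorem for symmetric classes

We call $(\Im,P)$ *symmetric* if, for any $f,g\in\Im$, there is a measure-preserving bijection of $\Omega$ that carries $\Im$ onto itself and $f$ to $g$. The distribution of $e_m^*$ is then the same for all targets. This consequence is all that our upper bound uses. It also holds for the perceptron with Gaussian questions, restricted to a countable dense set of weight vectors.

For the isotropic perceptron, the $1/\alpha$ decay of the worst error is known from a replica calculation [18] and from a rigorous argument [19]. General improvements of the logarithm have been obtained from a small disagreement coefficient or star number [20, 21], or from a small doubling dimension [22]; see also [23]. Symmetry bounds none of these quantities in terms of $d$.

**Theorem 4.** *(i) Let $\Im$ have VC dimension at most $d$, and suppose that the distribution of $e_m^*$ is the same for all targets $\bar f\in\Im$. Then, for $0<\delta<1$,*

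$$\mathrm{Prob}\left[e_m^*>\frac{17d+3\ln(2/\delta)}m\right]\leqslant\delta. \tag{13}$$

*If $x=m\epsilon/d\geqslant3$, then also, with an absolute constant $C$,*

$$\mathrm{Prob}[e_m^*\geqslant\epsilon]\leqslant(Cx\ln x)^d\,\mathrm e^{-m\epsilon/2}. \tag{14}$$

*(ii) Let $x>0$ and $\delta>0$. For every sufficiently large $\alpha$ there are finite symmetric classes of dimension at most $d$ for which, in the thermodynamic limit,*

$$\mathrm{Prob}\Big[e_m^*\geqslant\frac{2-\delta}\alpha\Big]\to1,\qquad\liminf\frac1d\ln\mathrm{Prob}\Big[e_m^*\geqslant\frac x\alpha\Big]\geqslant\ln x-\frac x2-\delta. \tag{15}$$

The accuracy threshold of symmetric classes is therefore at most $17/\alpha$. The prefactor in (14) depends on $m$ only through $m\epsilon$, which is why the logarithm disappears. In exchange the exponent is halved, and (15) shows that this is unavoidable.

The proof, given in appendix C, lets the worst function in the version space act as a new target. If every target had a large worst error, several such steps could be joined into one longer step which is still consistent with a single sample. Repeating the argument would produce errors larger than one. The steps are joined by a weighted second moment, as in Lyons' treatment of percolation on trees [24]. The examples in (ii) are trees with large branching, a type of class used for lower bounds in [25].

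## 5. Discussion

In [6] it was asked whether the logarithm might be an artefact of question spaces that are small compared with the training set. It is not. In the classes behind (8), each question on which the functions differ has a probability much smaller than $1/m$. Each can also be replaced by a continuum of equivalent questions without changing $e_m^*$. What the logarithm does require, by theorem 4, is that some targets be harder than others.

Two quantitative problems remain. First, we have determined $\epsilon_{\rm opt}(\alpha)$ only asymptotically, and we do not claim that (7) is attained at finite $\alpha$. Second, the best constant for symmetric classes is only located between 2 and 17. The lower value coincides with the bound of [4] for the average error of Gibbs learning. It would be interesting to know whether, under symmetry, the worst function in the version space obeys the same bound as a random one.

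## Appendix A

*Proof of theorem 1.* By monotone convergence it suffices to prove (4) for finite $\Im$. Draw $m+j$ questions. Call a set $J$ of $j$ indices *good* if the worst function consistent with the other $m$ examples errs on all the examples in $J$. Ties are broken by a fixed order. Each $J$ is good with probability $\langle(e_m^*)^j\rangle$.

A good set is exactly the set of indices on which some function of $\Im$ errs. Hence the good sets form a family of $j$-element sets that shatters no $d+1$ indices. Such a family has at most $\binom{m+j}d$ members [12].

We recall the argument. For $j\leqslant d$ the claim follows from $\binom{m+j}j\leqslant\binom{m+j}d$. For $j>d$, a larger family would admit real numbers $c_J$, not all zero, such that $\sum_{J\supseteq B}c_J=0$ for all $B$ with $|B|=d$. Summing over the $d$-element supersets of a smaller $B$ gives the same equation for $|B|<d$, because all $J$ have the same size. Let $A$ be a minimal set with $\sum_{J\supseteq A}c_J\neq0$. It exists, since any $J$ with $c_J\ne0$ has a non-zero sum, and $|A|>d$. By inclusion–exclusion, for every $B\subseteq A$,

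$$\sum_{J:\,J\cap A=B}c_J=\pm\sum_{J\supseteq A}c_J\neq0.$$

Thus $A$ is shattered, a contradiction.

Averaging the number of good sets gives $\binom{m+j}j\langle(e_m^*)^j\rangle\leqslant\binom{m+j}d$, which is (4). By Markov's inequality, for every $j\geqslant0$,

$$\mathrm{Prob}[e_m^*\geqslant\epsilon]\leqslant\binom md\frac{(1-\epsilon)^{m-d+1}}{b_j},\qquad b_j=\binom{m-d+j}j\epsilon^j(1-\epsilon)^{m-d+1}.$$

The $b_j$ form a negative binomial distribution, with variance $v=(m-d+1)\epsilon/(1-\epsilon)^2$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $b=\max_jb_j$, with variance $v+1/12$. A density bounded by $b$ has variance at least $1/(12b^2)$. Hence $1/b\leqslant\sqrt{1+12v}$, and (5) follows. ∎

*Poisson samples.* In the other proofs the sample $S$ has a Poisson number $N$ of examples, with mean $t$. Write $\lambda=tP$. A set $B$ is then *empty*, meaning that it contains no example, with probability $\mathrm e^{-\lambda(B)}$, and disjoint sets are independent. Since additional examples can only decrease $e^*$,

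$$\mathrm{Prob}[e_N^*\geqslant\epsilon]-\mathrm{Prob}[N<m]\leqslant\mathrm{Prob}[e_m^*\geqslant\epsilon]\leqslant\frac{\mathrm{Prob}[e_N^*\geqslant\epsilon]}{\mathrm{Prob}[N\leqslant m]}. \tag{16}$$

Let $D_{fg}$ denote the set on which $f$ and $g$ disagree.

**Lemma.** *Let $\Im$ have VC dimension at most $d$, and fix $f\in\Im$. Let $\hat g(S)\in\Im$ be a measurable rule that always agrees with $f$ on $S$. For every measurable $H\subseteq\Omega$,*

$$\big\langle\exp\lambda(D_{f\hat g}\cap H)\big\rangle\leqslant\sum_{i=0}^d\frac{\lambda(H)^i}{i!}. \tag{17}$$

*Proof.* Put $B_g=D_{fg}\cap H$. The event $\hat g(S)=g$ implies that $B_g$ is empty. Conditioned on $B_g$ being empty, the sample has the distribution of $S\setminus B_g$. Therefore

$$\mathrm e^{\lambda(B_g)}\,\mathrm{Prob}[\hat g(S)=g]=\mathrm{Prob}[\hat g(S\setminus B_g)=g].$$

Summing over $g$, the left-hand side of (17) is the mean number of solutions $g$ of $\hat g(S\setminus B_g)=g$. Two solutions that classify $S\cap H$ in the same way have the same $S\setminus B_g$, so they coincide. By Sauer's lemma [26], there are at most $\sum_{i\leqslant d}\binom{|S\cap H|}i$ classifications. The mean of this sum is the right-hand side of (17). ∎

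With $H=\Omega$, the lemma and monotone convergence give $\langle\exp(te_N^*)\rangle\leqslant\sum_{i\leqslant d}t^i/i!$. Take $t=m-m^{2/3}$, and apply Markov's inequality and (16). In the setting of theorem 3 we have $t\epsilon=m\epsilon+o(1)$ and $\mathrm{Prob}[N\leqslant m]\to1$. This proves the upper bound in (12).

## Appendix B

Fix integers $1\leqslant k\leqslant K$, with $K$ at least a sufficiently large absolute constant $K_0$, and put $w=1/K$. We consider finite sets of *cells*, each of which is empty independently with probability $\mathrm e^{-w}$.

A *design* is a non-empty family of $s$-element subsets of $n$ cells with the following property.

> (B) Among any $k+1$ cells that lie in a common member, there is one that belongs to every member containing the other $k$.

By (B), a design together with the empty set has VC dimension at most $k$. Let $p$ be the probability that all the cells of some member are empty. We measure the quality of the design by

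$$Q=\frac{k!\,p\,\mathrm e^{sw}}{(nw)^k}. \tag{18}$$

For $t\geqslant nw$, a design defines a learning problem. Each cell is a question of probability $w/t$, and one further question takes the remaining probability. The target is constant, and each member is the error set of one function. For a Poisson sample of mean $t$, we have $e_N^*\geqslant sw/t$ with probability $p$.

*Step 1: rays.* We claim that there is a design with

$$n=K^4,\qquad sw\leqslant kK,\qquad Q\geqslant K^{-6}. \tag{19}$$

Put $r=K^2$, and arrange the cells in $r$ rays of $r$ cells each. The members are the unions of initial segments of at most $k$ rays, with $s$ cells in total; $s$ is chosen below. Among $k+1$ cells of a member, two lie on the same ray. Any member containing the later one contains the earlier one, so (B) holds.

Let $G_i$ be the number of consecutive empty cells at the start of ray $i$, and put $r_0=\lceil2K\ln K\rceil$. The $G_i$ are independent, and

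$$\mathrm{Prob}[G_i=j]\geqslant\mathrm e^{-jw}(1-\mathrm e^{-w})\quad(0\leqslant j\leqslant r),\qquad\mathrm{Prob}[G_i\leqslant r_0]\geqslant1-\frac1r.$$

At least a fraction $1/(kr)$ of the vectors in $\{r_0+1,\dots,r\}^k$ have a common sum. We take this sum as $s$, so that $sw\leqslant kK$.

Choose $k$ rays and one of these vectors. Consider the event that the chosen rays have these values of $G_i$, while all other rays have $G_i\leqslant r_0$. These events are disjoint, and each produces an empty member. Hence

$$p\geqslant\binom rk\frac{(r-r_0)^k}{kr}\,\mathrm e^{-sw}(1-\mathrm e^{-w})^k\Big(1-\frac1r\Big)^r.$$

Using $k!\binom rk\geqslant(r-k)^k$ and $1-\mathrm e^{-w}\geqslant w(1-w)$, we find

$$Q\geqslant\frac1{4K^3}\left[\Big(1-\frac1K\Big)^2\Big(1-\frac{r_0}r\Big)\right]^K=\frac{\mathrm e^{-2}+o(1)}{4K^5}$$

as $K\to\infty$. This proves (19).

*Step 2: padding.* Adjoin the same $c$ new cells to every member of a design. This preserves (B), since a new cell belongs to all members. The probability $p$ is multiplied by $\mathrm e^{-cw}$, so $Q$ is multiplied by $(1+c/n)^{-k}\geqslant\mathrm e^{-kc/n}$.

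*Step 3: coding.* Let $q\geqslant n$ be prime, and identify the cells with distinct elements of the field $\mathbb F_q$. The new cells are the $qn$ pairs $(i,y)$, where $i$ is an old cell and $y\in\mathbb F_q$. For each old member $T$ and each polynomial $\pi$ of degree less than $k$, there is a new member

$$T_\pi=\{(i,\pi(i)):i\in T\}.$$

We claim that this is a design, with the same $s$, whose probability $p'$ satisfies

$$\frac1{p'}\leqslant\frac1{q^kp}+\mathrm e^{n/q}. \tag{20}$$

To check (B), take $k+1$ cells of $T_\pi$. Their first coordinates are distinct cells of $T$. Let $i$ be the one supplied by (B) for the old design, and suppose that $T'_{\pi'}$ contains the $k$ chosen cells other than $(i,\pi(i))$. Then $\pi'$ and $\pi$ agree at $k$ points, so $\pi'=\pi$. Also $i\in T'$, by the choice of $i$. Hence $(i,\pi(i))\in T'_{\pi'}$.

To prove (20), let $E_\pi$ be the event that $T_\pi$ is empty for some $T$. It has probability $p$. If $\pi'\neq\pi$, the two graphs share a set $I$ of fewer than $k$ cells. The event $E_{\pi'}$ is contained in the event $E'$ that it would hold if the cells of $I$ were made empty. Now $E'$ is independent of the cells on the graph of $\pi$, and $\mathrm e^{-w|I|}\mathrm{Prob}[E']\leqslant p$. Therefore

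$$\mathrm{Prob}[E_\pi\cap E_{\pi'}]\leqslant p^2\mathrm e^{w|I|}.$$

Expand $\mathrm e^{w|I|}=\sum_{I'\subseteq I}(\mathrm e^w-1)^{|I'|}$. Exactly $q^{k-j}$ polynomials agree with $\pi$ at $j<k$ prescribed points, and $\mathrm e^w-1\leqslant1$. Thus

$$\sum_{\pi'\neq\pi}\mathrm e^{w|I|}\leqslant\sum_{j<k}\binom njq^{k-j}\leqslant q^k\mathrm e^{n/q}.$$

The number $X$ of events $E_\pi$ that occur therefore satisfies $\langle X\rangle=q^kp$ and $\langle X^2\rangle\leqslant q^kp+(q^kp)^2\mathrm e^{n/q}$. The inequality $p'\geqslant\langle X\rangle^2/\langle X^2\rangle$ gives (20).

*Proof of (8).* Let $\alpha$ be large, and put

$$k=K=\lfloor\ln\alpha\rfloor,\qquad\phi=\ln\alpha+1-\frac{10\ln k}k.$$

Then $k\leqslant\phi\leqslant k+2$. Pad the design (19) until $k\phi\leqslant sw\leqslant k\phi+1$. This takes at most $2k^3$ cells, so afterwards $n\leqslant2k^4$ and $Q\geqslant\mathrm e^{-2}k^{-6}$.

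Choose a prime $q$ with

$$(1-1/k)\,\alpha k\leqslant qnw\leqslant\alpha k.$$

It exists for large $\alpha$ by the prime number theorem, in the form $\sum_{q\leqslant y}\ln q=y+O(y/\ln^2y)$. We have $n/q=O(k^6/\alpha)$. From (18) and $k!\leqslant\mathrm ek(k/\mathrm e)^k$,

$$q^kp=Q\,\frac{(qnw)^k}{k!}\,\mathrm e^{-sw}\geqslant\frac{\mathrm e^{-4}}{4k^7}\,\mathrm e^{k(\ln\alpha+1-\phi)}=\frac{\mathrm e^{-4}}4k^3.$$

Step 3 now gives a design with $p'\geqslant1-O(k^{-3})$. It depends only on $\alpha$.

Take $\ell=\lfloor\min(d,m/\alpha)/k\rfloor$ disjoint copies of this design. As error sets, allow all unions of at most one member from each copy. The VC dimension is at most $\ell k\leqslant d$. Give each cell probability $w/t$, where $t=m+m^{2/3}$. The total is at most $\ell\alpha k/t\leqslant1$.

For a Poisson sample of mean $t$, the copies are independent. By the law of large numbers, with probability tending to one,

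$$e_N^*\geqslant(p'-o(1))\frac{\ell k\phi}t=\frac{p'\phi}\alpha-o(1).$$

Since $p'\phi\geqslant\phi-O(k^{-2})$, equation (16) shows that for all large $\alpha$

$$\Pi(m,d,\epsilon_-(\alpha))\to1,\qquad\text{where}\quad\alpha\epsilon_-(\alpha)=\ln\alpha+1-\frac{11\ln\ln\alpha}{\ln\alpha}. \tag{21}$$

This implies (8). ∎

*Proof of (9).* The upper bound follows from (5). For $\epsilon\leqslant\epsilon_-(\alpha)$, the lower bound follows from (21). For larger $\epsilon$ we first note that, for large $\alpha$,

$$\sigma(\alpha,\epsilon_-(\alpha))\leqslant\ln\alpha+1-(\alpha-1)\epsilon_-(\alpha)\leqslant\eta(\alpha). \tag{22}$$

Let $\epsilon_-(\alpha)<\epsilon<\epsilon'<1$. By continuity there is a $z\in(0,1)$ such that

$$1-\epsilon'=(1-z)(1-\epsilon_-(\alpha')),\qquad\text{where}\quad\alpha'=\frac{\alpha-z}{1-z}\geqslant\alpha.$$

Put $d_1=\lfloor zd\rfloor$, and divide the question space into two parts. The first has probability $z$ and consists of $d^2$ equally likely questions. There we allow any error set that omits at most $d_1$ questions. The second has probability $1-z$ and carries the class of (21) for $\alpha'$, with dimension $d-d_1-1$ and sample size $m-d_1$. We allow all combinations of the two parts, and adjoin the target. Adjoining one function raises the VC dimension by at most one, so the total is at most $d$.

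Suppose that exactly $d_1$ examples fall in the first part. They can all be omitted from the error set. By (21), with conditional probability tending to one,

$$e_m^*\geqslant z(1-1/d)+(1-z)\epsilon_-(\alpha')=\epsilon'-o(1).$$

The event on which we conditioned has probability $\binom m{d_1}z^{d_1}(1-z)^{m-d_1}$. Its logarithm, divided by $d$, tends to

$$\alpha\ln\alpha-(\alpha-z)\ln\alpha'=\sigma(\alpha,\epsilon')-(1-z)\,\sigma(\alpha',\epsilon_-(\alpha')).$$

This identity follows from (6), because $(1-z)\alpha'=\alpha-z$ and $(1-z)(\alpha'-1)=\alpha-1$. By (22), and since $\eta$ is decreasing for large arguments, the right-hand side is at least $\sigma(\alpha,\epsilon')-\eta(\alpha)$. Letting $\epsilon'$ decrease to $\epsilon$ completes the proof. ∎

*Proof of the lower bound in (12).* Take $k=d$ and $K=\max(K_0,d^2)$. Starting from (19), repeat the following operation. Given a design on $n\geqslant K^4$ cells, choose a prime $q\in[2n,4n]$, pad with $c=\lceil(k+1)K\ln q\rceil$ cells, and apply step 3.

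We have $kc\leqslant3k^2K\ln q\leqslant3\sqrt n\ln4n$. In particular $n+c\leqslant q$, so step 3 is applicable. After padding, $q^kp\leqslant1/q$, and (20) gives $p'\geqslant q^kp/(1+\mathrm e/q)$. The operation therefore multiplies $Q$ by at least

$$\exp\left(-\frac{3\ln4n}{\sqrt n}-\frac2n\right).$$

The new number of cells lies between $2n^2$ and $8n^2$. For $K_0$ large, the product of all these factors is thus at least $1/2$. Each operation increases $sw$ by at most $3k\ln q$, and multiplies $n$ by at least $q$. Every design in the sequence consequently satisfies

$$Q\geqslant\tfrac12K^{-6},\qquad sw\leqslant kK+3k\ln n.$$

Now let $m\to\infty$ and $t=m+m^{2/3}$, so that $t\epsilon=\ln(t^k/k!)+y+o(1)$. Take the last design in the sequence with $n\leqslant t^{1/4}$. Then $n\geqslant t^{1/12}$, and $sw\leqslant t\epsilon$ for large $m$. Pad it until $t\epsilon\leqslant sw\leqslant t\epsilon+w$. This takes $O(\ln t)$ cells and changes $Q$ by a factor $1-o(1)$.

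Finally, apply step 3 with the largest prime $q\leqslant t/(nw)$. We have $qnw/t\to1$ and $n/q\to0$. For large $m$, (18) gives $q^kp\geqslant\mathrm e^{-y}/(4K^6)$. By (20) and (16),

$$\liminf_{m\to\infty}\Pi(m,d,\epsilon)\geqslant\frac1{1+4K^6\mathrm e^y}.$$

Since $4K^6\leqslant Cd^{12}$, theorem 3 is proved. ∎

## Appendix C

*Proof of theorem 4(i).* Take a Poisson sample of mean $m$, and write $|fg|=\lambda(D_{fg})\leqslant m$. Let $V_f$ be the version space for the target $f$, and put

$$R_f=\sup_{g\in V_f}|fg|,\qquad M(\theta)=\inf_{f\in\Im}\langle\mathrm e^{\theta R_f}\rangle.$$

The median of $N$ is $m$, and the distribution of $e_m^*$ does not depend on the target. Hence (16) and Markov's inequality give, for $\theta>0$,

$$\mathrm{Prob}[e_m^*\geqslant\epsilon]\leqslant2M(\theta)\,\mathrm e^{-\theta m\epsilon}. \tag{23}$$

The main step is to show that, for every integer $n\geqslant2$ and all $\theta,\gamma>0$ with $\theta+\gamma\leqslant1/2$,

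$$M(\theta+2\gamma)\geqslant\left[(\gamma/n)^dM(\theta)\right]^n. \tag{24}$$

Fix $0<M'<M(\theta)$. For each $f$, choose a measurable rule that selects a function of $V_f$, and whose distribution $\mu(f,\cdot)$ satisfies

$$\sum_g\mu(f,g)\,\mathrm e^{\theta|fg|}\geqslant M'. \tag{25}$$

For example, one may take the worst consistent function in a sufficiently large finite subclass containing $f$.

Put $\zeta=\gamma/n$, and apply (17) with $H=D_{fh}$. We have $2\lambda(D_{fg}\cap D_{fh})=|fg|+|fh|-|gh|$, and $\sum_{i\leqslant d}u^i/i!\leqslant\zeta^{-d}\mathrm e^{\zeta u}$ for $u\geqslant0$. Hence, for all $f,h\in\Im$,

$$\zeta^d\mathrm e^{-\zeta|fh|}\sum_g\mu(f,g)\,\mathrm e^{(|fg|-|gh|)/2}\leqslant\mathrm e^{-|fh|/2}. \tag{26}$$

Now fix $f$. To each path $f=f_0,f_1,\dots,f_n$ in $\Im$ assign a weight and a length,

$$W=\zeta^{nd}\prod_{i=1}^n\mu(f_{i-1},f_i),\qquad\Lambda=\sum_{i=1}^n|f_{i-1}f_i|.$$

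Using (26) to sum successively over $f_n,f_{n-1},\dots,f_1$, we obtain

$$\sum_{\rm paths}W\exp\Big(\frac\Lambda2-\zeta\sum_{i=0}^{n-1}|f_ih|-\frac{|f_nh|}2\Big)\leqslant\mathrm e^{-|fh|/2}.$$

Let $\nu(g)$ be the sum of $W\mathrm e^{(1/2-\gamma)\Lambda}$ over the paths that end at $g$. Since $|f_ih|\leqslant|fh|+\Lambda$, the last inequality implies

$$\sum_g\nu(g)\,\mathrm e^{-|gh|/2}\leqslant\mathrm e^{(\gamma-1/2)|fh|}\qquad\text{for all }h\in\Im. \tag{27}$$

Define a random variable $Z$ and a number $T$ by

$$Z=\sum_{g\in V_f}\nu(g)\,\mathrm e^{(1+\theta)|fg|/2},\qquad T=\sum_g\nu(g)\,\mathrm e^{(\theta+\gamma-1/2)|fg|}.$$

All distances are bounded, so $0<T<\infty$. Two functions $g,h$ both lie in $V_f$ with probability $\exp[-(|fg|+|fh|+|gh|)/2]$. By the inequality $ab\leqslant(a^2+b^2)/2$, followed by (27),

$$\langle Z^2\rangle=\sum_{g,h}\nu(g)\nu(h)\,\mathrm e^{\theta(|fg|+|fh|)/2-|gh|/2}\leqslant\sum_h\nu(h)\,\mathrm e^{\theta|fh|}\sum_g\nu(g)\,\mathrm e^{-|gh|/2}\leqslant T.$$

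On the other hand, $g$ lies in $V_f$ with probability $\mathrm e^{-|fg|}$, and in that case $R_f\geqslant|fg|$. Thus $\langle Z\mathrm e^{(\theta/2+\gamma)R_f}\rangle\geqslant T$. The Cauchy–Schwarz inequality now gives $\langle\mathrm e^{(\theta+2\gamma)R_f}\rangle\geqslant T$.

Finally, $|ff_n|\leqslant\Lambda$ and $\theta+\gamma-1/2\leqslant0$. Together with (25), this yields

$$T\geqslant\sum_{\rm paths}W\mathrm e^{\theta\Lambda}\geqslant(\zeta^dM')^n.$$

Taking the infimum over $f$ and letting $M'$ increase to $M(\theta)$ proves (24).

For $0<u<1/2$, apply (24) with $\theta_j=1/2-2^{-j}u$ and $\gamma_j=2^{-j}u/4$. It reads

$$\ln M(\theta_j)\leqslant d\ln\frac{4n\,2^j}u+\frac1n\ln M(\theta_{j+1}).$$

Since $\ln M(\theta_j)\leqslant m/2$ for all $j$, iteration gives

$$\frac1d\ln M\Big(\frac12-u\Big)\leqslant\frac n{n-1}\ln\frac{4n}u+\frac{n\ln2}{(n-1)^2}. \tag{28}$$

For $n=6$ and $u=0.08$ the right-hand side is less than $7.02$. Then (23) is at most $2\exp(7.02d-0.42m\epsilon)$, which proves (13). For $u=1/x$ and $n=1+\lceil\ln x\rceil$, the right-hand side of (28) is $\ln x+\ln\ln x+O(1)$, while $um\epsilon=d$. This proves (14). ∎

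*Proof of theorem 4(ii).* Take $d$ disjoint complete $b$-ary trees of depth $J$. The questions are the edges, together with one further question. A function selects a path from the root to a leaf in each tree, and equals $+1$ exactly on these paths. Two edges of the same tree cannot be shattered, so the VC dimension is at most $d$.

Let $w>0$ be small, and use a Poisson sample of mean $t=(1+w)m$. Give each edge probability $w/t$, and give the remainder to the further question. This is possible once $\alpha$ is large in terms of $b$ and $J$. The automorphisms of the trees make the problem symmetric.

Let $G_i$ be the number of consecutive empty edges at the leaf end of the target path in tree $i$. We may write $G_i=\min(\lfloor Y_i/w\rfloor,J)$, where the $Y_i$ are independent exponential variables of mean one.

If $G_i\geqslant1$, there are $b-1$ other edge-disjoint paths that descend to leaves from the vertex $G_i$ levels above the target leaf. Given the state of the target path, each of them is empty independently with probability at least $\mathrm e^{-Jw}$. Choose $b$ so large that one of them is empty with probability at least $1-w$. Switching to it preserves consistency and adds $2wG_i/t$ to the error.

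The contributions of the trees to $te_N^*$ are independent and bounded, with mean at least $2(1-w)(1-\mathrm e^{-Jw}-w)$. For $w$ small and $Jw$ large, the law of large numbers and (16) give the first assertion of (15).

For the second, put $y=x(1+w)/2+2w$ and take $Jw\geqslant2y$. Consider the event that all $Y_i\leqslant2y$ and $yd\leqslant\sum_iY_i\leqslant yd+\sqrt d$. By the central limit theorem, this region occupies a fraction of the cube $[0,2y]^d$ that is bounded away from zero. Its probability is therefore at least $(2y)^d\mathrm e^{-yd-o(d)}$.

Given this event, all the switches are available with probability at least $(1-w)^d$. In that case $te_N^*\geqslant2(y-w)d$, so $e_N^*\geqslant x/\alpha$ for large $d$. The resulting exponent is $\ln2y-y+\ln(1-w)$, which tends to $\ln x-x/2$ as $w\to0$. The correction in (16) satisfies $\mathrm{Prob}[N<m]\leqslant\exp[-m(w-\ln(1+w))]$, and is negligible in comparison when $\alpha$ is large. ∎
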